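# ON THE LIMITS OF VARIANCE REDUCTION FOR TWO-STAGE STOCHASTIC PROGRAMS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained over Monte Carlo, in the worst case, by a careful choice of the $N$ scenarios used to solve a stochastic program with $n$ decision variables and $s$ random parameters. We assume that the feasible set is compact, convex and contained in the unit ball, that the integrand is jointly convex and 1-Lipschitz, and that the parameters are independent with values in $[0,1]$. Let $k=1+\log N/\log s$, and suppose that $s$ is large and $k\min\{n,k\}\le s^{1-\varepsilon}$ for a fixed $\varepsilon>0$. The best possible error for pointwise estimation is then of order $(kN)^{-1/2}$. For optimal values and optimality gaps it is of order $N^{-1/2}\min\{1,\sqrt{n/k}\}$. In this range, therefore, pointwise variance can be reduced by a factor of order $\log N/\log s$, but no method improves the order of the optimization error while $N\le s^n$. The lower bounds apply to all randomized adaptive methods that access the problem through scenarios, and they already hold for two-stage linear programs with Bernoulli right-hand sides. Whenever a gain is possible, it is attained by sample average approximation with independent replicates of a scrambled $(0,m,s)$-net.

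**Key words.** Two-stage stochastic programming, sample average approximation, randomized quasi-Monte Carlo, variance reduction, minimax lower bounds.

## 1. Introduction

We study the problem

$$\min_{x\in X}\ \{g(x):=\mathbb E[G(x,\xi)]\},\tag{1.1}$$

where $X\subset\mathbb R^n$ and $\xi$ is a random vector in $\mathbb R^s$. Its optimal value is denoted by $\nu^*$. Our main example is the two-stage linear program

$$G(x,\xi)=c^\top x+\min_y\{q^\top y:\ Wy\le h(\xi)-Tx\},\tag{1.2}$$

in which $\xi$ supplies the random entries of the right-hand side $h$. Given scenarios $\xi^1,\dots,\xi^N$, the sample average approximation (SAA) of (1.1) is

$$\min_{x\in X}\ \Big\{\hat g_N(x):=\frac1N\sum_{i=1}^NG(x,\xi^i)\Big\}.\tag{1.3}$$

We write $\hat\nu_N$ for its optimal value and $\hat x_N$ for a measurable optimal solution.

Independent scenarios give errors of order $N^{-1/2}$. Homem-de-Mello [9] showed that, under suitable conditions, the rates of the pointwise estimators $\hat g_N(x)$ pass to $\hat\nu_N$ and $\hat x_N$ for dependent scenarios as well. For scrambled $(0,m,s)$-nets, a smooth integrand, a finite set $X$ and a unique solution, he obtained the rate $(\log N)^{(s-1)/2}N^{-3/2}$ for $\hat\nu_N$. His experiments on two-stage programs with $s=3$ and $s=5$ showed rates near $N^{-1}$. He closed by noting that the advantage is delayed when $s$ is large, and suggested applying quasi-Monte Carlo (QMC) to only some of the variables.

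This leaves two questions about large $s$. How far can any choice of scenarios improve on Monte Carlo at a given sample size? And does the improvement still pass from pointwise estimation to optimization?

Earlier work addresses parts of the first question. For two-stage programs with smooth densities, rates close to $N^{-1}$ are known when the effective dimension is low [7, 14]. Optimal orders for integrating convex functions in fixed dimension were found in [11], and deterministic integration of convex functions suffers from the curse of dimensionality [8]. For integration in isotropic Sobolev spaces, a logarithmic gain at moderate sample sizes follows by combining [12] and [13]. In stochastic convex optimization, the classical $N^{-1/2}$ lower bounds [1, 17] concern an oracle that draws the scenarios itself. They do not apply when the method chooses the scenarios and $G$ is regular in $\xi$. To our knowledge, no matching bounds for that setting have been given that are uniform in $n$, $s$ and $N$.

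We give such bounds for convex Lipschitz problems with independent bounded parameters. They hold for large $s$ in the range $k\min\{n,k\}\le s^{1-\varepsilon}$, where $k=1+\log N/\log s$. The best possible reduction of the worst-case pointwise variance is of order $k$. Scrambled $(0,m,s)$-nets achieve it without any assumption on differentiability or effective dimension. For optimal values and solutions, the squared error can be reduced only by a factor of order $\max\{1,k/n\}$. Each additional decision variable thus multiplies the sample size at which a gain begins by a power of $s$.

These results are consistent with [9], where the problem is fixed and $N\to\infty$. They show how much of that theory can be made uniform in the dimension. The lower bounds also cover the two remedies considered there, namely selecting variables and smoothing the inverse distribution functions.

Section 2 states the main theorem. Section 3 proves upper bounds for scrambled nets. Section 4 constructs the two-stage programs that give the lower bounds and completes the proof. Section 5 contains concluding remarks.

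## 2. Worst-case rates of convergence

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c$, $C$ denote positive absolute constants whose values may change. We make three assumptions.

**Assumption H1.** The set $X$ is nonempty, compact, convex and contained in the unit ball of $\mathbb R^n$.

**Assumption H2.** The function $G:\mathbb R^n\times\mathbb R^s\to\mathbb R$ is convex and 1-Lipschitz.

**Assumption H3.** The components of $\xi$ are independent and take values in $[0,1]$.

If (1.2) has complete recourse and a feasible dual, then $G$ is a maximum of finitely many affine functions of $(x,\xi)$. Assumptions H1–H3 are therefore normalizations for two-stage programs with a compact convex feasible set and independent bounded right-hand sides.

A *scenario method* with budget $N$ is a randomized procedure that knows $X$ and the distribution of $\xi$, but not $G$. It selects at most $N$ points $z^i\in\mathbb R^s$, one after another. After each selection it learns the whole function $G(\cdot,z^i)$ on $X$. The points may depend on earlier answers and need not lie in the support of $\xi$. The method finally returns a number or a point of $X$. This definition includes SAA under every sampling scheme, with arbitrary weights, as well as importance sampling and stochastic approximation.

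We define three minimax errors:

$$e_{\rm pt}=\inf\sup\mathbb E|\tilde g-g(x)|,\qquad e_{\rm val}=\inf\sup\mathbb E|\tilde\nu-\nu^*|,\qquad e_{\rm sol}=\inf\sup\mathbb E[g(\tilde x)-\nu^*].$$

Here $\tilde g$, $\tilde\nu$ and $\tilde x$ are the outputs. The infimum is over scenario methods with budget $N$, and the supremum is over problems satisfying H1–H3 with the given $n$ and $s$. For $e_{\rm pt}$, the point $x\in X$ is part of the problem and is known to the method.

**THEOREM 2.1.** *Let $0<\varepsilon<1$, $s\ge(128/\varepsilon)^{2/\varepsilon}$ and $n,N\ge1$. Put $k=1+\log N/\log s$.*

1. *If $k\le s^{1-\varepsilon}$, then*
$$\frac{c\sqrt\varepsilon}{\sqrt{kN}}\le e_{\rm pt}\le\frac{C}{\sqrt{kN}}.$$
2. *If $k\min\{n,k\}\le s^{1-\varepsilon}$, then for $e=e_{\rm val}$ and for $e=e_{\rm sol}$,*
$$c\sqrt\varepsilon\,\sqrt{\frac{\min\{1,n/k\}}N}\le e\le C\sqrt{\frac{\min\{1,n/k\}}N}.$$

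*The lower bounds remain valid when the supremum is restricted to two-stage linear programs with fixed complete recourse, Bernoulli right-hand sides, and $G$ nondecreasing in each component of $\xi$. The upper bounds require only $s\ge2$ and $k\le s$.*

Monte Carlo has pointwise variance $1/(4N)$ when $G(x,\xi)=\xi_1$ and $\xi_1$ is a fair coin. Part 1 therefore identifies $k$ as the best possible variance reduction factor in the worst case. If $N\le s^n$, then $k\le n+1$, and part 2 gives the order $N^{-1/2}$. In that case the pointwise gain does not reach the optimization problem, whatever method is used.

The hard problems have finite support, are piecewise linear, and are monotone in $\xi$. They thus satisfy Assumptions A3 and C1 of [9].

## 3. Randomized quasi-Monte Carlo

Let $b\ge\max\{s,2\}$ be prime. A $(0,m,s)$-net in base $b$ is a set of $b^m$ points having exactly one point in every box

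$$\prod_{j=1}^s\big[a_jb^{-r_j},(a_j+1)b^{-r_j}\big)\subset[0,1)^s$$

with nonnegative integers $a_j,r_j$ and $\sum_jr_j=m$. Such nets exist for every $m\ge0$ [5].

We use two published properties of Owen's scrambling [18, 19, 20].

- Each scrambled point is uniform on $[0,1)^s$, and with probability one the scrambled points again form a $(0,m,s)$-net.
- For $f\in L^2([0,1)^s)$, the average of $f$ over the scrambled points has variance at most $\mathrm e\,b^{-m}\operatorname{Var}f(U)$. Here $U$ is uniform and $\mathrm e=2.718\ldots$

Take $R$ independent scramblings, which gives $N=Rb^m$ points $U^i$. Set $\xi^i=\Psi(U^i)$, where $\Psi$ applies the inverse distribution functions of $\xi$ coordinatewise. The case $m=0$ is standard Monte Carlo. For a square integrable function $\varphi$ of $\xi$, write $\hat\varphi$ for its sample average. Then

$$\mathbb E\hat\varphi=\mathbb E\varphi(\xi),\qquad\operatorname{Var}\hat\varphi\le\frac{\mathrm e}N\operatorname{Var}\varphi(\xi).\tag{3.1}$$

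**THEOREM 3.1.** *Suppose that H1–H3 hold, $0\le m\le s$ and $R\ge1$. Put $\rho=\min\{1,n/(m+1)\}$. The scheme above satisfies*

$$\mathbb E\big(\hat g_N(x)-g(x)\big)^2\le\sigma^2:=\frac{3\mathrm e}{2(m+1)N}\qquad(x\in X),\tag{3.2}$$

$$\mathbb E|\hat\nu_N-\nu^*|\le C\sqrt{\rho/N},\tag{3.3}$$

$$\mathbb E[g(\hat x_N)-\nu^*]\le C\sqrt{\rho/N}+\frac{Cn\log(3R)}R.\tag{3.4}$$

In particular, (3.2) and (3.3) hold for a single scrambled net, which is the scheme studied in [9]. We prove the three bounds in turn.

### 3.1. Pointwise estimators

The argument bounds the average resolution of the integrand in its base-$b$ expansion. Its first step is the Poincaré inequality for convex functions [3, Theorem 3.17]. The related notion of mean dimension is bounded for Lipschitz ridge functions in [10].

*Proof of (3.2).* Fix $x$ and put $f(u)=G(x,\Psi(u))$. For $l\ge0$, let $P_{j,l}$ average the variable $u_j$ over the base-$b$ interval of length $b^{-l}$ that contains it. Put $P_{j,-1}=0$. For $r\in\{0,1,\dots\}^s$ define

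$$f_r=\prod_{j=1}^s(P_{j,r_j}-P_{j,r_j-1})f,\qquad|r|=\sum_jr_j.$$

The functions $f_r$ are orthogonal, and their sum is $f$. Consequently,

$$\sum_r|r|\,\|f_r\|_{L^2}^2=\sum_{j=1}^s\sum_{l\ge0}\|f-P_{j,l}f\|_{L^2}^2.\tag{3.5}$$

Consider first $l=0$. Let $v(\xi)$ be the subgradient of least norm of $G(x,\cdot)$ at $\xi$. Obtain $\xi'$ from $\xi$ by resampling coordinate $j$. Convexity gives $G(x,\xi)-G(x,\xi')\le v_j(\xi)(\xi_j-\xi_j')$. By exchangeability and H3,

$$\|f-P_{j,0}f\|_{L^2}^2=\mathbb E\big(G(x,\xi)-G(x,\xi')\big)_+^2\le\mathbb E\,v_j(\xi)^2.$$

These terms sum to at most one, because $\|v(\xi)\|\le1$.

Now let $l\ge1$. For each base-$b$ interval $I$ of length $b^{-l}$, let $o_I$ be the oscillation of $\Psi_j$ on $I$. Since $\Psi_j$ is monotone with values in $[0,1]$, we have $\sum_Io_I\le1$. Given $u_j\in I$ and the other coordinates, the variance of $f$ is at most $o_I^2/4$. Hence $\|f-P_{j,l}f\|_{L^2}^2\le b^{-l}/4$.

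The sum (3.5) is therefore at most $1+s/(4(b-1))\le3/2$. It follows that

$$\sum_{|r|>m}\|f_r\|_{L^2}^2\le\frac3{2(m+1)}.$$

Each $f_r$ is constant on base-$b$ boxes of volume $b^{-|r|}$, so the net integrates it exactly when $|r|\le m$. Applying Owen's variance bound to $\sum_{|r|>m}f_r$ and averaging over the $R$ replicates gives (3.2). $\square$

### 3.2. Estimators of optimal values

We split the objective into a linear part and a nonnegative remainder, as Carmon, Livni and Yehudayoff [4] do for independent samples. See also [6] for bounds on optimal values in that setting.

Let $x^*$ solve (1.1), and put $\delta(x)=g(x)-\nu^*$. Subdifferentiation and expectation can be interchanged here [21, Chapter 7]. There is therefore a measurable $\gamma(\xi)\in\partial_xG(x^*,\xi)$ such that

$$\langle\mathbb E\gamma,x-x^*\rangle\ge0\qquad(x\in X).$$

Define

$$D_x(\xi)=G(x,\xi)-G(x^*,\xi)-\langle\gamma(\xi),x-x^*\rangle,\qquad Z=\hat\gamma-\mathbb E\gamma.$$

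For $x\in X$ we have $0\le D_x\le4$, and $D_x$ is 2-Lipschitz in $x$. Moreover,

$$\delta(x)=\langle\mathbb E\gamma,x-x^*\rangle+\mathbb ED_x,\tag{3.6}$$

$$\hat g_N(x)-\hat g_N(x^*)=\langle\mathbb E\gamma,x-x^*\rangle+\langle Z,x-x^*\rangle+\hat D_x.\tag{3.7}$$

The function $\gamma$ need not be regular in $\xi$, so (3.2) does not apply to it. The next lemma shows that it nevertheless inherits the variance reduction in directions where $g$ is nearly flat.

**LEMMA 3.2.** *We have $\mathbb E\|Z\|^2\le\mathrm e/N$. There is also a random variable $S\ge0$ with $\mathbb ES^2\le n$ such that, with probability one,*

$$|\langle Z,x-x^*\rangle|\le S\Big(2\sigma+\sqrt{4\mathrm e\,\delta(x)/N}\Big)\qquad\text{for all }x\in X.\tag{3.8}$$

*Proof.* The first assertion follows from (3.1) and $\|\gamma\|\le1$.

Fix $x\in X$. We have $\langle\gamma,x-x^*\rangle=G(x,\cdot)-G(x^*,\cdot)-D_x$. By (3.6), $\mathbb ED_x^2\le4\mathbb ED_x\le4\delta(x)$. Using (3.2) for the first two terms and (3.1) for the third, we find that the standard deviation of $\langle Z,x-x^*\rangle$ is at most $2\sigma+\sqrt{4\mathrm e\,\delta(x)/N}$.

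Let $\Sigma$ be the covariance matrix of $Z$, let $\Sigma^+$ be its pseudoinverse, and put $S^2=Z^\top\Sigma^+Z$. Then $\mathbb ES^2=\operatorname{rank}\Sigma\le n$. With probability one, $Z$ lies in the range of $\Sigma$, and then $|\langle Z,y\rangle|\le S\,(y^\top\Sigma y)^{1/2}$ for all $y$. Taking $y=x-x^*$ proves (3.8). $\square$

Below we use the fact that, for $0<t\le1$, the set $X$ contains a $t$-net with at most $(3/t)^n$ points.

*Proof of (3.3).* By (3.7),

$$\hat g_N(x^*)+\langle Z,\hat x_N-x^*\rangle\le\hat\nu_N\le\hat g_N(x^*).$$

Therefore

$$\mathbb E|\hat\nu_N-\nu^*|\le\sigma+\mathbb E|\langle Z,\hat x_N-x^*\rangle|.\tag{3.9}$$

The last term is at most $2\sqrt{\mathrm e/N}$. This proves (3.3) when $m<6n$, since then $\rho\ge1/6$.

Suppose that $m\ge6n$. Since $m\le s\le b$,

$$N\ge b^m\ge b^{3(n+1)}\ge(3m)^{n+1}.$$

Take a $(1/m)$-net of $X$. The function $\hat g_N-g$ is 2-Lipschitz, so (3.2) gives

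$$\mathbb E\,\delta(\hat x_N)\le2\,\mathbb E\sup_X|\hat g_N-g|\le2\Big(\frac2m+(3m)^{n/2}\sigma\Big)\le\frac7m.$$

By Lemma 3.2 and the Cauchy–Schwarz inequality,

$$\mathbb E|\langle Z,\hat x_N-x^*\rangle|\le2\sigma\sqrt n+\sqrt{\frac{28\,\mathrm e\,n}{mN}}.$$

Substituting this into (3.9) completes the proof. $\square$

### 3.3. Estimators of optimal solutions

The replicates are used to bound the remainder from below, uniformly in $x$.

*Proof of (3.4).* Put

$$\eta=\sup_{x\in X}\big(\tfrac12\mathbb ED_x-\hat D_x\big).$$

For fixed $x$, the variable $\hat D_x$ is the average of $R$ independent variables with values in $[0,4]$ and mean $\mathbb ED_x$. Since $\exp(-y/4)\le1-y/8$ on $[0,4]$,

$$\mathbb E\exp\Big(\tfrac R4\big(\tfrac12\mathbb ED_x-\hat D_x\big)\Big)\le1.$$

The expression defining $\eta$ is 3-Lipschitz in $x$. Summing the last inequality over a $(1/R)$-net and applying Jensen's inequality gives

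$$\mathbb E\eta\le\frac{4n\log(3R)+3}R.\tag{3.10}$$

The left side of (3.7) is nonpositive at $\hat x_N$. Together with (3.6), this yields

$$\tfrac12\delta(\hat x_N)\le\eta+|\langle Z,\hat x_N-x^*\rangle|.$$

Bounding the last term by $2\|Z\|$, we obtain

$$\mathbb E\,\delta(\hat x_N)\le2\mathbb E\eta+4\sqrt{\mathrm e/N}.$$

Alternatively, (3.8) bounds that term by $2\sigma S+\tfrac14\delta(\hat x_N)+4\mathrm eS^2/N$. This gives

$$\mathbb E\,\delta(\hat x_N)\le4\mathbb E\eta+8\sigma\sqrt n+16\mathrm en/N.$$

The smaller of the two bounds, combined with (3.10) and $N\ge R$, proves (3.4). $\square$

## 4. Two-stage stochastic programs

We first state the lower bounds with free parameters. The random vector is divided into $J$ blocks of $w$ components. In each block, $\kappa$ components equal one on average.

**THEOREM 4.1.** *Let $J,\kappa,w$ be positive integers such that*

$$\kappa\ge32,\qquad J\le\min\{n,\kappa\},\qquad Jw\le s,\qquad w\ge2\kappa,\qquad(w/\kappa)^{\kappa/2}\ge768N.\tag{4.1}$$

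*Then*

$$e_{\rm pt}\ge\frac c{\sqrt{\kappa N}},\qquad\min\{e_{\rm val},e_{\rm sol}\}\ge c\sqrt{\frac J{\kappa N}}.$$

*These bounds hold already for two-stage linear programs with fixed complete recourse, independent Bernoulli$(\kappa/w)$ right-hand sides, and $G$ nondecreasing in each component of $\xi$.*

The proof follows Bakhvalov's method [2] of hiding independent signs in disjoint regions, which was applied to convex integrands in [11]. Two features are specific to our setting. Sparse binary scenarios allow perturbations of size $\kappa^{-1/2}$ while the integrand stays convex and Lipschitz. The perturbations are also exactly linear in the decision variables on the support of $\xi$, so the errors from different blocks add.

### 4.1. Construction of the problems

Put $M=128N$ and $p=\kappa/w$. Give $\{0,1\}^w$ the product Bernoulli$(p)$ distribution, and write $|\zeta|$ for the number of ones in $\zeta$. Define

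$$\mathcal A=\{\zeta:\ |\zeta|\text{ odd},\ \kappa/2\le|\zeta|\le3\kappa/2\},\qquad\mathcal E=\{\zeta:\ |\zeta|\text{ even},\ |\zeta|\le2\kappa\}.$$

The probability that $|\zeta|$ is odd equals $\frac12(1-(1-2p)^w)$. By Chebyshev's inequality,

$$P(\mathcal A)\ge\tfrac12\big(1-\exp(-2\kappa)\big)-4/\kappa>\tfrac13.$$

By (4.1), each point of $\mathcal A$ has probability at most $p^{\kappa/2}\le1/(6M)$. We can therefore choose disjoint sets $A_1,\dots,A_M\subset\mathcal A$ greedily so that

$$\frac1{6M}\le P(A_i)\le\frac1{3M}.$$

Put $a_i=1/(6MP(A_i))\le1$. For $z\in\mathbb R^w$ define

$$L_\zeta(z)=\sum_{l=1}^w\zeta_l\big(z_l-\tfrac12\big),\qquad B(z)=\max_{\zeta\in\mathcal E}L_\zeta(z).$$

For a sign vector $\omega\in\{-1,1\}^M$ and $t\in\mathbb R$, let

$$\phi_\omega(t,z)=\max\Big\{B(z),\ \max_{1\le i\le M}\ \max_{\zeta\in A_i}\Big[L_\zeta(z)-\tfrac14(1+a_i\omega_it)\Big]\Big\}.$$

**LEMMA 4.2.**

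1. *For each $z\in\mathbb R^w$, the restriction of $\phi_\omega(\cdot,z)$ to $[-1,1]$ depends on at most one sign $\omega_i$. The index $i$ is determined by $z$ alone.*
2. *If $z$ has the product Bernoulli$(p)$ distribution and $|t|\le1$, then*
$$\mathbb E\phi_\omega(t,z)=\beta-\frac t{24M}\sum_{i=1}^M\omega_i,$$
*where $\beta$ does not depend on $\omega$ or $t$.*

*Proof.* Let $\zeta,\zeta'\in\mathcal A$ be distinct, and exchange their entries at one coordinate where they differ. The two resulting vectors belong to $\mathcal E$ and have sum $\zeta+\zeta'$. Hence $L_\zeta+L_{\zeta'}\le2B$ everywhere. At any $z$, at most one $\zeta\in\mathcal A$ can therefore satisfy $L_\zeta(z)>B(z)$. For $|t|\le1$, the quantity subtracted from $L_\zeta$ in the definition of $\phi_\omega$ is nonnegative. All other members of $\mathcal A$ can thus be dropped from the maximum, which proves part 1.

For binary $z$ we have

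$$L_\zeta(z)=\tfrac12|z|-\tfrac12d_H(\zeta,z),$$

where $d_H$ is the Hamming distance. If $\zeta\in\mathcal A$ and $\zeta\ne z$, changing one entry of $\zeta$ toward $z$ gives a member of $\mathcal E$. Thus $L_\zeta(z)<B(z)$. If $z\in\mathcal A$, its distance from $\mathcal E$ is one, so $L_z(z)=B(z)+\frac12$. It follows that

$$\phi_\omega(t,z)=B(z)+\tfrac14\sum_{i=1}^M(1-a_i\omega_it)\,\mathbf 1\{z\in A_i\}.$$

Taking expectations and using $a_iP(A_i)=1/(6M)$ proves part 2. $\square$

Now let $\xi$ have independent Bernoulli$(p)$ components, and let $\xi^{(1)},\dots,\xi^{(J)}$ be disjoint blocks of length $w$. For a $J\times M$ sign array $\omega$ with rows $\omega_1,\dots,\omega_J$, define

$$G_\omega(x,\xi)=\frac1{\sqrt{3\kappa J}}\sum_{j=1}^J\phi_{\omega_j}\big(\sqrt\kappa\,x_j,\xi^{(j)}\big).\tag{4.2}$$

For a polytope $Y\subset[-1,1]^J$, take

$$X=\{(\kappa^{-1/2}y,0)\in\mathbb R^n:\ y\in Y\}.$$

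Assumption H1 holds because $J\le\kappa$. Every affine piece of a summand in (4.2) has squared gradient norm at most $\kappa/16+2\kappa\le3\kappa$. The summands involve disjoint sets of variables, so H2 holds as well.

The function $G_\omega$ is nondecreasing in $\xi$, and it has the form (1.2). To see this, introduce second-stage variables $v\in\mathbb R^s$ and $u\in\mathbb R^J$, and minimize $(3\kappa J)^{-1/2}\sum_ju_j$. The constraints are $v\ge\xi$ and the requirement that $u_j$ dominate each affine piece of $\phi_{\omega_j}(\sqrt\kappa\,x_j,v^{(j)})$. The recourse is fixed and complete, and only the right-hand side is random.

By Lemma 4.2, the objective at the point corresponding to $y\in Y$ is

$$\beta'-\tau\langle y,\mu\rangle,\qquad\text{where}\quad\mu_j=\frac1M\sum_{i=1}^M\omega_{j,i},\quad\tau=\frac1{24\sqrt{3\kappa J}}.\tag{4.3}$$

The constant $\beta'$ does not depend on $\omega$.

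### 4.2. Lower bounds

We choose $\omega$ at random. An average error over $\omega$ is a lower bound for the worst-case error. The following lemma disposes of adaptivity.

**LEMMA 4.3.** *Fix $Y$ and a scenario method with budget $N$. Suppose that the entries of $\omega$ are independent, and identically distributed within each row. Then the entries within each row can be rearranged to give an array $\tilde\omega$ with the following properties. It has the same distribution as $\omega$ and is independent of the method's internal randomness. The output is a function of that randomness and of the first $N$ columns of $\tilde\omega$. This function does not depend on the distributions of the rows.*

*Proof.* By Lemma 4.2, each scenario involves at most one sign in each row, and the scenario determines its position. Reveal these signs to the method. In each row, list the signs in the order in which they are first revealed, followed by the unrevealed signs in their original order.

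The position of a newly revealed sign depends only on the internal randomness and on the signs revealed earlier. Conditionally on that information, the new sign has the distribution of its row. The same is true of the signs that remain unrevealed at the end. This proves the assertions about the distribution of $\tilde\omega$.

At most $N$ signs are revealed in each row, and the run can be reconstructed from them in order. $\square$

The rearrangement does not change $\mu$. We also use the fact that a sum of $l$ independent fair signs has mean absolute value at least $\sqrt{l/3}$. This follows from Hölder's inequality and the bound $3l^2$ on its fourth moment.

*Proof of Theorem 4.1.* Put $\theta=M^{-1/2}$, so that

$$\tau J\theta=\frac1{24\sqrt{384}}\sqrt{\frac J{\kappa N}}.\tag{4.4}$$

*Pointwise estimation.* Condition (4.1) remains true with $J=1$. Take $J=1$, $Y=\{1\}$ and fair signs. By (4.3), the task is to estimate $\mu_1$. Given the first $N$ entries of $\tilde\omega$, the sum of the remaining entries is symmetric about zero. Every estimator of $\mu_1$ therefore has mean absolute error at least

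$$\frac{\sqrt{(M-N)/3}}M\ge\frac\theta2.$$

Multiplying by $\tau$ proves the bound on $e_{\rm pt}$. Since $X$ is a single point here, the same bound holds for $e_{\rm val}$.

*Optimal solutions.* Take $Y=[-1,1]^J$ and fair signs. If the output corresponds to $\tilde y\in Y$, its optimality gap is

$$\tau\sum_{j=1}^J\big(|\mu_j|-\tilde y_j\mu_j\big).$$

We have $\mathbb E|\mu_j|\ge\theta/\sqrt3$. By Lemma 4.3,

$$\mathbb E[\tilde y_j\mu_j]=\frac1M\,\mathbb E\Big[\tilde y_j\sum_{i\le N}\tilde\omega_{j,i}\Big]\le\frac{\sqrt N}M=\frac\theta{\sqrt{128}}.$$

The expected gap is at least $0.48\,\tau J\theta$. By (4.4), this is the required bound on $e_{\rm sol}$.

*Optimal values.* For $J<256$, the claim follows from the first case after decreasing $c$. Assume that $J\ge256$. We compare two prior distributions, as is customary in estimating functionals [15]. To make them hard to distinguish we use a random code, following Wyner's covering argument [22].

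For $u\in\{-1,1\}^J$, let $Q_u$ be the distribution under which the entries of $\omega$ are independent and those in row $j$ have mean $\theta u_j$. Let $q_u$ be the corresponding probability mass function of the first $N$ columns. Let $\bar q$ be the average of $q_u$ over all $u$.

For a single row, denote the two possible mass functions by $q_+$ and $q_-$. Since $(q_++q_-)/2\ge\sqrt{q_+q_-}$,

$$\sum\frac{q_\pm^2}{(q_++q_-)/2}\le\sum q_\pm^{3/2}q_\mp^{-1/2}=\Big(\frac{1+\theta^2}{\sqrt{1-\theta^2}}\Big)^N\le\exp(2N\theta^2)=\exp(1/64).$$

Multiplying over the rows gives $\sum q_u^2/\bar q\le\exp(J/64)$ for every $u$.

Put $K=\lfloor\exp(J/32)\rfloor-1\ge\frac12\exp(J/32)$. Draw $u^1,\dots,u^K$ independently and uniformly from $\{-1,1\}^J$, and set $q'=K^{-1}\sum_lq_{u^l}$. Then

$$\mathbb E\sum\frac{(q'-\bar q)^2}{\bar q}\le\frac{\exp(J/64)}K\le2\exp(-4)<0.04.$$

Fix $u^1,\dots,u^K$ for which the sum is less than $0.04$. By the Cauchy–Schwarz inequality, the total variation distance between $q'$ and $\bar q$ is at most $0.1$.

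Take $Y=\operatorname{conv}\{0,u^1,\dots,u^K\}$. By (4.3),

$$\nu^*=\beta'-\tau V,\qquad V:=\max\{0,\langle u^1,\mu\rangle,\dots,\langle u^K,\mu\rangle\}.$$

Let $\mathbb E_0$ refer to the average of $Q_u$ over all $u$, and let $\mathbb E_1$ refer to the average of $Q_{u^1},\dots,Q_{u^K}$.

Under the first prior, the $\mu_j$ are independent and symmetric, with $\mathbb E_0\mu_j^2\le2\theta^2$. Condition on their absolute values and apply the standard bound for a maximum of sub-Gaussian variables. This gives

$$\mathbb E_0V\le\sqrt{2\log(K+1)}\ \mathbb E_0\|\mu\|\le\frac{\theta J}{\sqrt8}.\tag{4.5}$$

Under $Q_{u^l}$, the variable $\langle u^l,\mu\rangle$ has mean $\theta J$ and variance at most $\theta^2J$. Hence

$$\mathbb E_1\min\{V,\theta J\}\ge\theta J-\theta\sqrt J\ge\tfrac{15}{16}\theta J.\tag{4.6}$$

Let $\tilde V=(\beta'-\tilde\nu)/\tau$ be the method's estimate of $V$, and let $V'$ be its projection onto $[0,\theta J]$. Then $|\tilde V-V|\ge|V'-\min\{V,\theta J\}|$. Lemma 4.3 and the total variation bound give

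$$|\mathbb E_0V'-\mathbb E_1V'|\le0.1\,\theta J.$$

Combining this with (4.5) and (4.6), we obtain

$$
\begin{aligned}
\mathbb E_0|\tilde V-V|+\mathbb E_1|\tilde V-V|
&\ge\mathbb E_0V'-\mathbb E_0V+\mathbb E_1\min\{V,\theta J\}-\mathbb E_1V'\\
&\ge\Big(\frac{15}{16}-\frac1{\sqrt8}-0.1\Big)\theta J\ge0.48\,\theta J.
\end{aligned}
$$

Thus $e_{\rm val}\ge0.24\,\tau\theta J$, and (4.4) completes the proof. $\square$

The choice $w=2\kappa$ gives a result for fair coins that extends to sample sizes exponential in $s$.

**COROLLARY 4.4.** *Let $\kappa=\max\{32,\lceil2\log_2(768N)\rceil\}$, and suppose that $s\ge2\kappa$. Already for two-stage linear programs whose random right-hand sides are independent fair coins,*

$$e_{\rm pt}\ge\frac c{\sqrt{\kappa N}},\qquad\min\{e_{\rm val},e_{\rm sol}\}\ge c\sqrt{\frac{\min\{n,\kappa,\lfloor s/(2\kappa)\rfloor\}}{\kappa N}}.$$

*Proof.* Apply Theorem 4.1 with $w=2\kappa$ and $J=\min\{n,\kappa,\lfloor s/(2\kappa)\rfloor\}$. $\square$

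For large $s$ we may take $N=\lfloor2^{s/5}\rfloor$ in the corollary. Suppose that, for some fixed $\alpha>0$, one of the three errors is at most $C_sN^{-1/2-\alpha}$ for all $N$. Then $C_s$ must grow exponentially with $s$.

### 4.3. Proof of the main theorem

*Proof of Theorem 2.1.* For the lower bounds in part 2, put

$$A=32/\varepsilon,\qquad\kappa=\lceil Ak\rceil,\qquad J=\min\{n,\lfloor k\rfloor\},\qquad w=\lfloor s/J\rfloor.$$

The assumptions give

$$\frac w\kappa\ge\frac s{4AJk}\ge\frac{s^\varepsilon}{4A}\ge s^{\varepsilon/2}\ge2.$$

Consequently $(w/\kappa)^{\kappa/2}\ge s^{8k}\ge s^k=sN\ge768N$, so (4.1) holds. Since

$$\frac J\kappa\ge\frac{\min\{1,n/k\}}{4A},$$

Theorem 4.1 yields the stated bounds. The same choice with $J=1$ proves the lower bound in part 1.

For the upper bounds, choose a prime $b$ with $s\le b\le2s$, and put

$$m=\Big\lfloor\frac{\log N}{4\log b}\Big\rfloor,\qquad R=\lfloor N/b^m\rfloor.$$

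The scheme of Section 3 then uses between $N/2$ and $N$ scenarios. We also have $R\ge N^{3/4}/2$, $m\le k\le s$ and $m+1\ge k/9$. Inequalities (3.2) and (3.3) give the bounds on $e_{\rm pt}$ and $e_{\rm val}$.

If $n\le k$, then $\sqrt{nk}\,\log(3N)\le C\log^2(3N)\le CN^{1/4}$. Hence

$$\frac{n\log(3R)}R\le C\sqrt{\frac n{kN}},$$

and (3.4) gives the bound on $e_{\rm sol}$.

If $n>k$, use the projected stochastic subgradient method with independent scenarios and averaged iterates. For 1-Lipschitz convex functions on a set of diameter at most two, its expected gap is at most $2/\sqrt N$ [16]. It is a scenario method, because it can use the subgradient of least norm of the restriction of $G(\cdot,\xi^i)$ to $X$. $\square$

## 5. Conclusions

Under H1–H3, and in the range of Theorem 2.1, the worst-case benefit of choosing scenarios is now known up to constant factors. Pointwise variance can be divided by a factor of order $\log N/\log s$, and the scrambled nets used in [9] achieve this. The squared optimization error can be divided only by a factor of order $\max\{1,\log N/(n\log s)\}$. Adaptive sampling, reweighting, smoothing and selection of variables cannot improve either order.

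These statements have limits. The constants are not optimized and are not meant for numerical use. The hard problems depend on $N$, and in Theorem 2.1 their second stage has $(sN)^{O(1/\varepsilon)}$ constraints. Much larger gains remain possible for a fixed problem, for problems of low effective dimension, or for methods that use the data of the linear program other than through scenarios.

Two questions remain open. The first is the exact order of $e_{\rm val}$ and $e_{\rm sol}$ when $k\min\{n,k\}$ is comparable to $s$ or larger, so that the disjoint blocks of Section 4 no longer fit. The second is whether a single scrambled net attains the optimal order for solutions, as it does for optimal values.
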